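\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}

\newenvironment{proof}{{\bf Proof:}}{\qquad \hspace*{\fill} $\Box$}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hout}{h_{\mathrm{inv,out}}}
\newcommand{\rinv}{r_{\mathrm{inv}}}

\begin{document}

\title{An elementary proof of the outer invariance entropy formula for affine systems on Lie groups}
\author{Claude}
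\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract. }Let $(K,Q)$ be an admissible pair of a continuous-time affine system on a connected Lie group, with $Q$ compact and $K$ of positive Haar measure. A theorem of Da Silva \cite{DS15} says that its outer invariance entropy equals the sum of the positive real parts of the eigenvalues of a derivation determined by the drift. We give a short proof that uses no subgroups, homogeneous spaces or topological entropy. The lower bound comes from translating the linear part of the drift to the identity, which maps its flow to a linear flow on the Lie algebra.

\section{Introduction}

Outer invariance entropy measures how fast the number of controls must grow with time if all trajectories starting in a compact set $K$ are to be kept near a set $Q$. It is due to Colonius and Kawan \cite{CK}, who computed it for linear systems on $\R^d$. Da Silva extended their formula to linear systems on Lie groups in \cite{DS14} and to affine systems in \cite[Theorem 4.2]{DS15}. The proof in \cite{DS15} takes its upper bound from Bowen's formula \cite{Bo} for the topological entropy of an automorphism. Its lower bound is obtained on the quotient $G/N$ by the stable subgroup $N$. For this one needs that $N$ is closed \cite[Proposition 2.9]{DS16}, that $G/N$ carries an invariant measure (by nilpotency and a comparison of modular functions), and that the system descends to $G/N$ without increasing the entropy. The later discrete-time theorem of Colonius, Cossich and Santana \cite{CCS} follows the same route, with closedness of $N$ as a hypothesis. We know of no earlier proof of the general formula that avoids it.

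Here we prove Da Silva's theorem under its original hypotheses ($G$ connected, $Q$ compact, $K$ of positive Haar measure), replacing the whole quotient construction by one explicit map. If $\XC$ is the linear part of the drift and $P$ is the projection of the Lie algebra onto the unstable subspace of the associated derivation, this map is
$$p(g)=P\,(dL_{g^{-1}})_g\,\XC(g).$$
It is defined on all of $G$, it sends the flow of $\XC$ to an expanding linear flow, and it is a submersion at the identity. The last two facts take one differentiation each, and they suffice to run the Euclidean volume argument of \cite{CK} on $G$ itself. The map $g\mapsto(dL_{g^{-1}})_g\XC(g)$ is well known; Ayala and Jouan \cite{AJ} compute its differential and use it to study singular loci in almost-Riemannian geometry. Our contribution is its use in the entropy estimate. For the upper bound we apply Bowen's packing argument directly to the control system, so no entropy formula has to be quoted. Beyond calculus and textbook facts on the exponential map and Haar measure, we use only the standard description of linear vector fields as infinitesimal automorphisms.

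Section 2 fixes the definitions. Section 3 recalls affine systems and proves the two propositions we need, one on solutions and one on the map $p$. Section 4 gives the upper bound and then the lower bound, which completes the proof of the formula (Theorem \ref{main}).

\section{Preliminaries}

This section sets up the notation, which follows \cite{CK} and \cite{DS15}.

\subsection{Control Systems}

Let $\Omega\subset\R^m$ be compact and convex with $0$ in its interior, and let $\UC$ be the set of measurable functions $u:\R\to\R^m$ with values in $\Omega$ almost everywhere. Consider a {\bf control system}
$$\dot x(t)=f(x(t),u(t)),\qquad u\in\UC,$$
with smooth right-hand side on a manifold $M$. We write $t\mapsto\phi_{t,u}(x)$ for the unique Carath\'eodory solution with control $u$ and value $x$ at time $0$. As in \cite{DS15}, solutions are assumed to exist for all times.

\subsection{Outer Invariance Entropy}

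Fix a metric $\varrho$ inducing the topology of $M$, and let $N_\varepsilon(Q)$ denote the open $\varepsilon$-neighborhood of $Q\subset M$. A pair $(K,Q)$ of nonempty sets is {\bf admissible} if $K$ is compact and every $x\in K$ has a control $u_x\in\UC$ with $\phi_{t,u_x}(x)\in Q$ for all $t\geq0$.

Call a set of controls {\bf $(\tau,\varepsilon)$-spanning} if for every $x\in K$ it contains some $u$ with $\phi_{t,u}(x)\in N_\varepsilon(Q)$ for $0\leq t\leq\tau$, and let $\rinv(\tau,\varepsilon,K,Q)$ be the least size of such a set. The {\bf outer invariance entropy} is
$$\hout(K,Q):=\lim_{\varepsilon\searrow0}\limsup_{\tau\to\infty}\frac1\tau\ln\rinv(\tau,\varepsilon,K,Q).$$
When $Q$ is compact, every neighborhood of $Q$ contains some $N_\varepsilon(Q)$, so the choice of $\varrho$ is irrelevant.

\section{Linear and Affine Systems}

From now on $G$ is a connected Lie group of dimension $d$, with identity $e$, translations $L_g$ and $R_g$, and left Haar measure $\mu$. Its Lie algebra $\fg$ is the space of right invariant vector fields, identified with $T_eG$. Lebesgue measure on a vector space is denoted by $\vol$. Recall that in any chart $\mu$ has a smooth positive density with respect to $\vol$.

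\subsection{Linear and Affine Vector Fields on Lie Groups}

\begin{definition}
A smooth vector field $F$ on $G$ is {\bf affine} if $[F,\fg]\subset\fg$. An affine vector field that vanishes at $e$ is {\bf linear}.
\end{definition}

The flow $\psi_t$ of a linear vector field $\XC$ is a one-parameter group of automorphisms of $G$, and
\begin{equation}\label{product}
\XC(gh)=(dR_h)_g\XC(g)+(dL_g)_h\XC(h),\qquad g,h\in G.
\end{equation}
See \cite[Theorem 1]{Jo}; the automorphism property is often taken as the definition. Since $\XC(e)=0$, the derivation $\DC:=-\ad(\XC)$ of $\fg$ is, in any chart, the Jacobian of $\XC$ at $e$. Hence
\begin{equation}\label{flow}
(d\psi_t)_e=\rme^{t\DC}\qquad\mbox{and}\qquad\psi_t(\exp X)=\exp(\rme^{t\DC}X),\quad X\in\fg.
\end{equation}

\subsection{Affine Systems on Lie Groups}

An {\bf affine system} has the form
\begin{equation}\label{system}
\dot g(t)=F(g(t))+\sum_{j=1}^mu_j(t)X_j(g(t)),\qquad u\in\UC,
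\end{equation}
with $F$ affine and $X_1,\ldots,X_m$ right invariant. Let $Y$ be the right invariant vector field with $Y(e)=F(e)$. Then $\XC:=F-Y$ is linear, and for the rest of the paper $\psi_t$ and $\DC$ are its flow and its derivation. In \cite{DS15} these three objects are written $\XC^*$, $\psi_t^*$ and $\DC^*$.

The following solution formula is known (compare \cite[Proposition 3.4]{DS15}). It says that the relative position of two solutions with the same control does not depend on that control.

\begin{proposition}\label{solutions}
For all $g,h\in G$, $u\in\UC$ and $t\in\R$,
$$\phi_{t,u}(gh)=\phi_{t,u}(g)\,\psi_t(h).$$
\end{proposition}

\begin{proof}
The right-hand side of (\ref{system}) is $\XC+Y_t$, where $Y_t:=Y+\sum_ju_j(t)X_j$ is right invariant. Put $a(t)=\phi_{t,u}(g)$ and $b(t)=\psi_t(h)$. By (\ref{product}), for almost every $t$,
$$\frac{d}{dt}(ab)=(dR_b)_a\bigl(\XC(a)+Y_t(a)\bigr)+(dL_a)_b\XC(b)=\XC(ab)+Y_t(ab).$$
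So $ab$ is the solution starting at $gh$.
\end{proof}

\subsection{A Map to the Unstable Subspace}

Write $\fg=\fg^+\oplus\fg^{-,0}$ for the splitting into real $\DC$-invariant subspaces on which the eigenvalues of $\DC$ have positive and nonpositive real part, respectively. Let $P$ be the projection onto $\fg^+$ along $\fg^{-,0}$; it commutes with $\DC$. Put $\DC^+:=\DC|_{\fg^+}$ and
$$\sigma:=\tr\DC^+=\sum_{\mathrm{Re}\,\beta>0}\mathrm{Re}\,\beta,$$
where $\beta$ runs over the eigenvalues of $\DC$ with algebraic multiplicity. Define smooth maps $V:G\to\fg$ (the map used in \cite{AJ}) and $p:G\to\fg^+$ by
$$V(g):=(dL_{g^{-1}})_g\XC(g)=\frac{d}{ds}\Big|_{s=0}g^{-1}\psi_s(g),\qquad p:=P\circ V.$$
For example, if $G=\R^d$ then $p(x)=P\DC x$.

\begin{proposition}\label{map}
The map $p$ is a submersion at $e$, and
$$p(\psi_t(g))=\rme^{t\DC^+}p(g)\qquad\mbox{for all }g\in G,\ t\in\R.$$
\end{proposition}

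\begin{proof}
In a chart around $e$ we have $V(g)=J(g)\XC(g)$, where $J$ is a smooth matrix function with $J(e)=I$. As $\XC(e)=0$, the product rule gives $(dV)_e=\DC$. Thus $(dp)_e=P\DC$, which maps onto $\fg^+$ because $\DC^+$ is invertible.

Since $\psi_t$ is an automorphism commuting with $\psi_s$,
$$\psi_t(g)^{-1}\,\psi_s(\psi_t(g))=\psi_t\bigl(g^{-1}\psi_s(g)\bigr).$$
Differentiating at $s=0$ and using (\ref{flow}) gives $V(\psi_t(g))=\rme^{t\DC}V(g)$. Now apply $P$.
\end{proof}

\section{Upper and Lower Bounds}

Both bounds are volume counts with the measure $\mu$. For the first we pack small translates around the points of $K$. For the second we bound the measure of the set of initial states that a single control can serve.

\subsection{Upper Bound}

The argument is the one behind Bowen's formula \cite{Bo}. It also covers noncompact $Q$ when the metric is left invariant, which is the setting of \cite[Theorem 4.1]{DS15}.

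\begin{theorem}\label{upper}
Let $(K,Q)$ be an admissible pair of (\ref{system}). If $Q$ is compact, or if $\varrho$ is left invariant, then $\hout(K,Q)\leq\sigma$.
\end{theorem}

\begin{proof}
Fix $\varepsilon,\delta>0$ and a norm on $\fg$. Under either hypothesis there is a neighborhood $O$ of $e$ with $QO\subset N_\varepsilon(Q)$. Take a closed ball $B\subset\fg$ centered at $0$, so small that $\exp$ is a diffeomorphism on a neighborhood of $B$ and $E:=\exp B$ satisfies $EE^{-1}\subset O$.

Let $A:=\DC P+\delta I$, so that $\tr A=\sigma+d\delta$. The maps $\DC-A$ and $-A$ commute, and all their eigenvalues have negative real part. Hence there is $\kappa\geq1$ with
$$\|\rme^{t\DC}\rme^{-\tau A}\|=\|\rme^{t(\DC-A)}\rme^{-(\tau-t)A}\|\leq\kappa\qquad\mbox{whenever }0\leq t\leq\tau.$$
Given $\tau>0$, put $W:=\exp(\kappa^{-1}\rme^{-\tau A}B)$. By (\ref{flow}), and because the density of $\mu$ in exponential coordinates has a positive minimum on $B$,
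$$\psi_t(W)\subset E\quad(0\leq t\leq\tau)\qquad\mbox{and}\qquad\mu(W)\geq c\,\rme^{-\tau(\sigma+d\delta)},$$
with $c>0$ independent of $\tau$.

Consider the sets $S\subset K$ for which the translates $sW$, $s\in S$, are pairwise disjoint. These translates lie in the compact set $KE$, so $\#S\leq\mu(KE)/\mu(W)$. Choose such an $S$ of largest size. For every $g\in K$ the set $gW$ meets some $sW$, that is, $g=sab^{-1}$ with $s\in S$ and $a,b\in W$. If $u_s$ is the control that keeps $s$ in $Q$, Proposition \ref{solutions} gives
$$\phi_{t,u_s}(g)=\phi_{t,u_s}(s)\,\psi_t(a)\,\psi_t(b)^{-1}\in QEE^{-1}\subset N_\varepsilon(Q),\qquad0\leq t\leq\tau.$$
So $\{u_s:s\in S\}$ is $(\tau,\varepsilon)$-spanning, and
$$\rinv(\tau,\varepsilon,K,Q)\leq c^{-1}\mu(KE)\,\rme^{\tau(\sigma+d\delta)}.$$
Since $\varepsilon$ and $\delta$ were arbitrary, the claim follows.
\end{proof}

\subsection{Lower Bound}

We can now prove the main theorem of \cite{DS15}.

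\begin{theorem}\label{main}
Let $(K,Q)$ be an admissible pair of the affine system (\ref{system}) on the connected Lie group $G$, with $Q$ compact and $\mu(K)>0$. Then
$$\hout(K,Q)=\sum_{\mathrm{Re}\,\beta>0}\mathrm{Re}\,\beta,$$
where $\beta$ runs over the eigenvalues of $\DC$ with algebraic multiplicity.
\end{theorem}

\begin{proof}
By Theorem \ref{upper} it remains to show $\hout(K,Q)\geq\sigma$. This is trivial if $\sigma=0$, so assume $\fg^+\neq\{0\}$.

Since $p$ is a submersion at $e$, it can be completed to a chart $(p,q)$ around $e$. Let $U$ be a compact neighborhood of $e$ in the domain of this chart. On $U$, both $q$ and the density of $\mu$ are bounded. By Fubini's theorem there is therefore $c>0$ such that
\begin{equation}\label{fubini}
\mu\bigl(U\cap p^{-1}(Z)\bigr)\leq c\vol(Z)\qquad\mbox{for every compact }Z\subset\fg^+.
\end{equation}
Take a compact neighborhood $U_0$ of $e$ with $U_0^{-1}U_0\subset U$. Finitely many left translates of $U_0$ cover $K$, so one of them meets $K$ in a compact set $K_0$ with $\mu(K_0)>0$. Note that $K_0^{-1}K_0\subset U$.

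Let $C$ be a compact neighborhood of $Q$, and let $B^+\subset\fg^+$ be a closed ball of positive radius containing the compact set $p(C^{-1}C)$. For $\tau>0$ and $u\in\UC$ consider the compact set
$$K_u:=\{g\in K_0:\ \phi_{\tau,u}(g)\in C\}.$$
If $g,h\in K_u$, then by Propositions \ref{map} and \ref{solutions},
$$\rme^{\tau\DC^+}p(g^{-1}h)=p\bigl(\psi_\tau(g^{-1}h)\bigr)=p\bigl(\phi_{\tau,u}(g)^{-1}\phi_{\tau,u}(h)\bigr)\in B^+.$$
Hence $g^{-1}K_u\subset U\cap p^{-1}(\rme^{-\tau\DC^+}B^+)$ for any $g\in K_u$. Left invariance of $\mu$ and (\ref{fubini}) now give
$$\mu(K_u)\leq c\vol(\rme^{-\tau\DC^+}B^+)=c\vol(B^+)\,\rme^{-\tau\sigma},$$
which also holds when $K_u$ is empty.

If $\varepsilon$ is so small that $N_\varepsilon(Q)\subset C$, the sets $K_u$ cover $K_0$ as $u$ runs over any $(\tau,\varepsilon)$-spanning set. Therefore
$$\rinv(\tau,\varepsilon,K,Q)\geq\frac{\mu(K_0)}{c\vol(B^+)}\,\rme^{\tau\sigma}\qquad\mbox{for all }\tau>0,$$
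and $\hout(K,Q)\geq\sigma$.
\end{proof}

\begin{remark}
The lower bound uses continuous time through the vector field $\XC$ in the definition of $p$, and some such use is necessary. For a hyperbolic automorphism of the two-torus, the pair $K=Q=G$ needs only one control and has entropy zero, although there is an expanding eigenvalue. In that example the stable subgroup is dense (see \cite[Example 25]{CCS}). The proof in \cite{DS15} excludes this behavior for flows by the closedness theorem of \cite{DS16}. Above it is excluded by the fact that the continuous map $p$ is bounded on the compact set $C^{-1}C$.
\end{remark}

\end{document}
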